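\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}

\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the sharp probability bounds under $(n-1)$-wise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natarajan, Ramachandra and Tan determined all joint distributions of $n\ge 2$ events that have prescribed probabilities and are $(n-1)$-wise independent. They deduced sharp bounds, computable in polynomial time, on the probability that at least $k$ of the events occur, for $1\le k\le n$. We give a short, self-contained proof of these results for arbitrary marginal probabilities. Its main step is a single pairing argument, which replaces three lemmas proved by repeated exchanges. The proof uses no linear algebra and no binomial identities.
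\end{abstract}

\noindent{\small\textit{Keywords:} $(n-1)$-wise independence, probability bounds, parity, pairing argument}

\noindent{\small\textit{2020 MSC:} 60E05, 60E15}

\section{Introduction}\label{sec:intro}

Fix an integer $n\ge2$ and numbers $a_1,\dots,a_n\in[0,1]$, labelled so that $a_1\le\dots\le a_n$. Write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. For events $A_1,\dots,A_n$ and a set $J\subseteq[n]$, put
\[
\A^J:=\bigcap_{j\in J}A_j\cap\bigcap_{j\notin J}\overline{A}_j,
\qquad
\ba^J:=\prod_{j\in J}a_j\prod_{j\notin J}(1-a_j).
\]
Only the joint distribution of the events matters here, so we take the $2^n$ atoms $\A^J$ to be the points of the sample space. The events are \emph{$(n-1)$-wise independent} if deleting any one of them leaves a mutually independent family. Call a probability measure $P$ \emph{admissible} if it makes the events $(n-1)$-wise independent and has $P(A_j)=a_j$ for every $j$. The product measure, $P_0(\A^J)=\ba^J$, is always admissible. That there can be others was shown by Bernstein for $n=3$ (see \cite{Feller}); examples for general $n$ appear in \cite{WSS}.

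\begin{example}[Parity]\label{ex:parity}
If every $a_j$ equals $1/2$, then the uniform measure on the atoms with $|J|$ even is admissible, and so is the uniform measure on those with $|J|$ odd. As noted in \cite[Section 2]{BGP}, they are the two extreme points of the set of admissible measures.
\end{example}

For arbitrary marginals, Natarajan, Ramachandra and Tan \cite[Theorems 9, 13 and 14]{NRT} found all admissible measures, obtained sharp bounds on the probability that at least $k$ events occur, and showed how to compute the bounds in polynomial time. The three theorems below are theirs. The contribution of this note is a simpler proof.

\subsection*{Overview}
Section \ref{sec:char} describes the admissible measures (Theorem \ref{thm:char}) in two steps. Lemma \ref{lem:line} compares neighbouring atoms to show that these measures depend on one parameter. It takes the place of the linear system, dimension count and binomial computation in \cite[Proposition 2--Corollary 4]{NRT}. The range of the parameter is governed by the least value of $\ba^J$ for each parity of $|J|$. In \cite[Lemmas 6--8]{NRT}, these minima are found by a sequence of exchanges that turns $J$ into an initial segment, followed by a second sequence that lengthens or shortens the segment, with one lemma for each parity. Lemma \ref{lem:pair}, our main simplification, compares $J$ with the minimizer directly and treats both parities at once.

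Section \ref{sec:bounds} derives the sharp bounds (Theorem \ref{thm:bounds}) by counting atoms of a single size, which avoids the alternating sum in \cite[Lemma 12]{NRT}, and then treats their computation (Theorem \ref{thm:time}). Section \ref{sec:examples} contains two examples.

\section{Characterization of the admissible measures}\label{sec:char}

For $s\in\mathbb{R}$, define a signed measure $P_s$ by
\begin{equation}\label{eq:Ps}
P_s(\A^J):=\ba^J+(-1)^{|J|}s,\qquad J\subseteq[n].
\end{equation}

\begin{lemma}\label{lem:line}
The admissible measures are exactly those $P_s$ that are nonnegative.
\end{lemma}

\begin{proof}
For fixed $i$, the sets $\A^J\cup\A^{J\cup\{i\}}$ with $i\notin J$ are the possible joint outcomes of the events other than $A_i$. A probability measure $P$ is therefore admissible if and only if it agrees with $P_0$ on all such sets:
\begin{equation}\label{eq:edge}
P(\A^J)+P(\A^{J\cup\{i\}})=\ba^J+\ba^{J\cup\{i\}},
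\qquad i\in[n],\ J\subseteq[n]\setminus\{i\}.
\end{equation}
This says that adding an element to $J$ multiplies $P(\A^J)-\ba^J$ by $-1$. Starting from $J=\emptyset$, we get $P=P_s$ with $s=P(\A^\emptyset)-\ba^\emptyset$. Conversely, each $P_s$ satisfies \eqref{eq:edge}, and summing \eqref{eq:edge} over $J$ for one fixed $i$ shows that its total mass is $1$.
\end{proof}

The range of $s$ is expressed through two integers introduced in \cite{NRT}:
\begin{equation}\label{eq:mp}
\begin{aligned}
m&:=\max\{q\ge1:\ 2q\le n,\ a_{2q-1}+a_{2q}\le1\},\\
p&:=\max\{q\ge1:\ 2q+1\le n,\ a_{2q}+a_{2q+1}\le1\},
\end{aligned}
\end{equation}
where the maximum of the empty set is taken to be $0$.

\begin{lemma}\label{lem:pair}
Let $t\in\{2m,2p+1\}$. Then $\ba^J\ge\ba^{[t]}$ for every $J\subseteq[n]$ with $|J|\equiv t\pmod 2$.
\end{lemma}

\begin{proof}
Write $\ba^{[t]}=x_1\cdots x_n$, where $x_j=a_j$ for $j\le t$ and $x_j=1-a_j$ for $j>t$. Any two of these factors have sum at most $1$, because \eqref{eq:mp} and the ordering of the marginals give
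\[
x_i+x_j=
\begin{cases}
a_i+a_j\le a_{t-1}+a_t\le1, & i<j\le t,\\
a_i+1-a_j\le1, & i\le t<j,\\
2-a_i-a_j\le2-a_{t+1}-a_{t+2}<1, & t<i<j.
\end{cases}
\]
The product $\ba^J$ is obtained by replacing $x_j$ with $1-x_j$ at the indices where $J$ and $[t]$ differ. The number of these indices is even, so we may split them into pairs. For each pair $\{i,j\}$ we have $1-x_i\ge x_j$ and $1-x_j\ge x_i$, hence $(1-x_i)(1-x_j)\ge x_ix_j$. As all factors are nonnegative, $\ba^J\ge\ba^{[t]}$.
\end{proof}

\begin{theorem}\label{thm:char}
Let $n\ge2$ and $0\le a_1\le\dots\le a_n\le1$, and define $m,p$ by \eqref{eq:mp}. The admissible measures are exactly the measures $P_s$ of \eqref{eq:Ps} with $-\ba^{[2m]}\le s\le\ba^{[2p+1]}$, that is,
\begin{equation}\label{eq:range}
-\prod_{i=1}^{2m}a_i\prod_{i=2m+1}^{n}(1-a_i)\ \le\ s\ \le\ \prod_{i=1}^{2p+1}a_i\prod_{i=2p+2}^{n}(1-a_i).
\end{equation}
\end{theorem}

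\begin{proof}
By Lemma \ref{lem:line}, we need only decide when $P_s$ is nonnegative. The conditions are $s\ge-\ba^J$ for $|J|$ even and $s\le\ba^J$ for $|J|$ odd. By Lemma \ref{lem:pair}, those for $J=[2m]$ and $J=[2p+1]$ imply all the others.
\end{proof}

\noindent Ties among the marginals, and marginals equal to $0$ or $1$, need no separate treatment. The two measures in Example \ref{ex:parity} are the endpoints $s=\pm2^{-n}$.

\begin{remark}
Lemma \ref{lem:line} is an instance of a known fact about contingency tables: a binary $n$-way table with all its $(n-1)$-way margins fixed has one degree of freedom, which enters with alternating signs (see, for example, \cite{DF}). The problem solved by Lemma \ref{lem:pair} is the minimization counterpart of finding the most likely binary word of a given parity, which is done by Wagner's decoding rule \cite{SB}. The inequality $(1-x)(1-y)\ge xy$ for $x+y\le1$ also underlies each exchange in \cite{NRT}. What shortens the proof is that it applies to \emph{every} pair of factors of $\ba^{[t]}$, so that no intermediate sets have to be constructed.
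\end{remark}

\section{Bounds on the occurrence of at least $k$ events}\label{sec:bounds}

Let $E_k$ be the event that at least $k$ of $A_1,\dots,A_n$ occur. It is certain for $k=0$ and impossible for $k>n$, so we consider $k\in[n]$.

\begin{lemma}\label{lem:tail}
For $k\in[n]$ and $s$ in the interval \eqref{eq:range},
\[
P_s(E_k)=P_0(E_k)+(-1)^k\binom{n-1}{k-1}s.
\]
\end{lemma}

\begin{proof}
The event that at least $k$ of $A_1,\dots,A_{n-1}$ occur has the same probability under $P_s$ and $P_0$, by $(n-1)$-wise independence. The rest of $E_k$ consists of the $\binom{n-1}{k-1}$ atoms $\A^J$ with $n\in J$ and $|J|=k$. On each of them, $P_s-P_0$ equals $(-1)^ks$.
\end{proof}

\begin{theorem}\label{thm:bounds}
Under the hypotheses of Theorem \ref{thm:char}, let $k\in[n]$ and let $P$ be admissible.
\begin{enumerate}
\item[i)] If $k$ is odd, then
\[
P_0(E_k)-\binom{n-1}{k-1}\ba^{[2p+1]}\le P(E_k)\le P_0(E_k)+\binom{n-1}{k-1}\ba^{[2m]}.
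\]
\item[ii)] If $k$ is even, then
\[
P_0(E_k)-\binom{n-1}{k-1}\ba^{[2m]}\le P(E_k)\le P_0(E_k)+\binom{n-1}{k-1}\ba^{[2p+1]}.
\]
\end{enumerate}
Each bound is attained by exactly one admissible measure. This measure is $P_s$ with $s=\ba^{[2p+1]}$ for the bounds involving $p$, and with $s=-\ba^{[2m]}$ for those involving $m$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:char}, we are optimizing $P_s(E_k)$ over the interval \eqref{eq:range}. By Lemma \ref{lem:tail}, this function of $s$ is strictly decreasing for odd $k$ and strictly increasing for even $k$, and its values at the endpoints are the stated bounds.
\end{proof}

\noindent The cases $k=1$ and $k=n$ are the bounds for the union and the intersection in \cite[Corollary 15]{NRT}. For weaker independence assumptions, see \cite{RN} on pairwise independent events, and \cite{BGP,BEKK} on the intersection of $\ell$-wise independent events of equal probability.

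For completeness we include the computation of the bounds. As in \cite{NRT}, it rests on the standard recursion for a sum of independent Bernoulli variables (see \cite{Hong}).

\begin{theorem}\label{thm:time}
The bounds of Theorem \ref{thm:bounds} can be evaluated with $O(n^2)$ arithmetic operations and comparisons. For rational marginals, the running time is polynomial in the length of the input.
\end{theorem}

\begin{proof}
The number $P_0(E_k)$ is the sum of the coefficients of $z^k,\dots,z^n$ in $\prod_{j=1}^n(1-a_j+a_jz)$. Multiplying in one factor at a time takes $O(n^2)$ operations. Sorting the marginals and finding $m$, $p$, $\ba^{[2m]}$, $\ba^{[2p+1]}$ and $\binom{n-1}{k-1}$ take no more. For rational marginals, every probability in the computation has a denominator dividing the product of the input denominators, and $\binom{n-1}{k-1}<2^n$, so all numbers have polynomial length.
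\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Marginals on both sides of $1/2$]
Let $n=4$, with marginals $0.1,\,0.4,\,0.7,\,0.8$, so that $m=1$ and $p=0$. The two products in Lemma \ref{lem:pair} are
\[
\ba^{[2]}=0.1\cdot0.4\cdot0.3\cdot0.2=0.0024,\qquad
\ba^{[1]}=0.1\cdot0.6\cdot0.3\cdot0.2=0.0036.
\]
The second shows why the factors are changed in pairs. Replacing $0.6$ alone by $0.4$ decreases the product, but any two factors have sum at most $0.9$, so an even number of replacements cannot decrease it. The parameter ranges over $[-0.0024,\,0.0036]$. Since $P_s(E_2)=0.7372+3s$, the probability that at least two events occur ranges over $[0.730,\,0.748]$.
\end{example}

\begin{example}[Equal marginals]
Let $a_1=\dots=a_n=a\le1/2$. Then $\{2m,2p+1\}=\{n-1,n\}$, and \eqref{eq:range} becomes
\[
-a^n\le(-1)^ns\le a^{n-1}(1-a).
\]
The probability $a^n+(-1)^ns$ that all $n$ events occur thus ranges over $[0,a^{n-1}]$. The two endpoints agree with \cite[Proposition 26]{BGP} and \cite[Corollary 2.4]{BEKK}, respectively.
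\end{example}

\end{document}
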